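# Bandit Learning in Matching Markets: A Short Proof of the Utilitarian and Rawlsian Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** When participants in a two-sided market must learn their utilities, a platform may seek the stable matching with the largest total utility, or the one that best serves its worst-off member. Hosseini and Zhang (2024) bounded the regret of an epoch Explore-Then-Commit (ETC) algorithm for these two objectives. We give a shorter proof of their utilitarian theorem. The inequality $e^\lambda\ge\lambda^l/l!$ yields an error bound that holds from the first epoch, so the exploitation regret is bounded by one geometric series. The resulting bound has explicit constants and drops their $N^3\log T$ term. The same proof gives the Rawlsian bound, with a correction to the preference gap that we show is necessary.

## 1 Introduction

A two-sided market pairs agents with arms, such as workers with employers, and each side has preferences over the other. A matching is *stable* if no agent and arm would both leave their partners for each other. A market can have several stable matchings. The *utilitarian* objective ranks them by total utility, and the *Rawlsian* (maximin) objective ranks them by the smallest utility.

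**Example 1.** Take two agents and two arms with the rankings

$$
a_1: b_1\succ b_2,\qquad a_2: b_2\succ b_1,\qquad b_1: a_2\succ a_1,\qquad b_2: a_1\succ a_2 .
$$

Both $m^a=\{a_1b_1,a_2b_2\}$ and $m^b=\{a_1b_2,a_2b_1\}$ are stable. Let agents value their first and second choices at $1$ and $0.4$, and let arms value theirs at $0.5$ and $0.2$. Then $m^a$ has the larger total utility ($2.4$ against $1.8$), while $m^b$ has the larger minimum ($0.4$ against $0.2$).

Hosseini and Zhang (2024) study both objectives when the utilities are learned from noisy rewards. For $N$ agents, $N$ arms and horizon $T$, their Theorem 1 bounds the utilitarian regret of epoch ETC by

$$
O\big(N^2\log T\log\log T+N^3\log T+N2^{l_1}\big),
\qquad l_1=\max\Big\{\exp\Big(\frac{2}{c_1\beta^2}\Big),\,l_0\Big\}.
\tag{1}
$$

Here $c_1,l_0$ are constants and $\beta$ is the gap recalled in Section 3.3. Their proof evaluates the number of samples in closed form, derives an error bound valid after epoch $l_0$, and then treats the epochs before and after $l_1$ separately.

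**Our contributions.** We prove (1), for the same algorithm and assumptions, from one lemma. If each utility has been sampled $n_l$ times by epoch $l$, then

$$
2^{n_l}\ \ge\ l!\ \ge\ \lambda^l e^{-\lambda}\qquad\text{for every }\lambda>0 .
$$

A suitable $\lambda$ makes the error probability at most a fixed multiple of $e^{-l}$ in *every* epoch. Exploitation in epoch $l$ lasts $2^l$ rounds, so it remains only to sum $(2/e)^l$. The closed-form count, the asymptotic constants and the split into early and late epochs all disappear. So does the term $N^3\log T$ (Theorem 1). The Rawlsian objective needs no separate proof (Theorem 2), although the gap used for it in the original paper must be amended (Example 2).

### 1.1 Related Work

Gale and Shapley (1962) showed that stable matchings exist. For known preferences, Irving, Leather and Gusfield (1987) and Gusfield (1987) gave efficient algorithms for the total and worst-case objectives, respectively.

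Das and Kamenica (2005) and Liu, Mania and Jordan (2020) introduced bandit models of matching markets. Later work on the agent-optimal stable matching includes Kong and Li (2023) and, with uncertainty on both sides, Pagare and Ghosh (2024) and Athanasopoulos, George and Dimitrakakis (2026).

The closest work is Hosseini and Zhang (2024), whose proof of (1) is the only earlier one we know. The model, the algorithm and the gap $\beta$ are theirs. So is the idea that accurate estimates preserve both stability and optimality, which we reprove at the start of Lemma 1.

Exploring slightly more than logarithmically to cope with an unknown gap appears in Vakili, Liu and Zhao (2011, Theorem 2). Bistritz, Baharav, Leshem and Bambos (2020) use logarithmic exploration phases with exponentially growing exploitation phases. Both analyses set aside an initial period. Our way of avoiding this is an elementary estimate of the classical Le Roy series $\sum_l z^l/(l!)^\alpha$, whose growth is studied, for example, by Alimov and Ilhan (2004). We claim novelty only for its use here.

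## 2 Preliminary

**Problem setup.** There are $N\ge2$ agents and $N$ arms, together called *participants*. Participant $p$ has utility $\mu_{p,q}\in[0,B]$ for each $q$ on the other side, where $B$ is a constant. The $N$ utilities of any one participant are distinct. The profile $\mu$ has $2N^2$ entries, and $\|\cdot\|$ denotes the maximum norm on profiles.

**Stable matching.** A matching $m$ pairs the agents bijectively with the arms, and $m(p)$ is the partner of $p$. It is stable if there is no agent $a$ and arm $b$ with $\mu_{a,b}>\mu_{a,m(a)}$ and $\mu_{b,a}>\mu_{b,m(b)}$. The set $\mathcal M$ of stable matchings is nonempty (Gale and Shapley, 1962). By definition, it depends only on the participants' rankings.

**Rewards and Bandits.** In round $t$ a matching $m_t$ is played, and each participant $p$ receives $\mu_{p,m_t(p)}$ plus noise $X$. The noise is independent across rounds and 1-subgaussian, meaning that $\mathbb E e^{sX}\le e^{s^2/2}$ for all real $s$. We use the standard Chernoff bound (Lattimore and Szepesvári, 2020, Corollary 5.5): the average $\bar X$ of $n$ independent such variables satisfies

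$$
P(|\bar X|\ge x)\le 2e^{-nx^2/2}\qquad(x>0).
\tag{2}
$$

In asymptotic statements $T\ge3$, and the implied constants depend only on $B$.

## 3 Learning Utilitarian-Optimal Stable Matching

### 3.1 Utilitarian-Optimal Stable Matching

**Definition 3.1.** The utilitarian welfare of a matching is $R(m)=\sum_p\mu_{p,m(p)}$, summed over all $2N$ participants. A stable matching is *optimal* if it maximizes $R$ over $\mathcal M$. We fix one such matching $m^*$.

Write $\hat R$ for the welfare computed from an estimated profile $\hat\mu$. Our analysis uses only the following two properties, which hold for every matching $m$ with $w=2N$:

$$
0\le R(m)\le wB,\qquad |\hat R(m)-R(m)|\le w\,\|\hat\mu-\mu\| .
\tag{3}
$$

### 3.2 Utilitarian Epoch ETC Algorithm

**Algorithm Description** (Hosseini and Zhang, 2024, Algorithm 2). Epoch $l=1,2,\dots$ has three phases.

1. *Exploration.* Cycle $\lceil\log_2(l+1)\rceil$ times through the $N$ matchings $a_i\mapsto b_{i+j}$, $j=1,\dots,N$, with indices modulo $N$.
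2. *Matching.* Let $\hat\mu$ be the averages of all exploration rewards so far. Among the matchings stable under $\hat\mu$, choose one, $\hat m_l$, that maximizes $\hat R$. Ties are broken by a fixed rule.
3. *Exploitation.* Play $\hat m_l$ for $2^l$ rounds.

How the maximizer is computed does not affect the regret, which is

$$
Reg(T)=\sum_{t=1}^T\mathbb E\big[R(m^*)-R(m_t)\big].
$$

In epoch $l$, each entry of $\hat\mu$ is an average of $n_l=\sum_{k=1}^l\lceil\log_2(k+1)\rceil$ independent rewards. In particular, $2^{n_l}\ge l!$.

### 3.3 Analysis

**Preference Gaps.** Let $\Delta$ be the smallest difference between two utilities of the same participant. Let $\delta$ be the smallest positive value of $R(m^*)-R(m)$ over $m\in\mathcal M$, with $\delta=\infty$ if there is none. Put

$$
\beta=\min\Big\{\frac{\delta}{2w},\frac{\Delta}{2}\Big\},
\qquad
\lambda=\max\big\{4^{1/\beta^2},\,e^2\big\}.
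$$

With $w=2N$, this is the $\beta$ of (1) whenever the optimum is unique. Otherwise the gap of Hosseini and Zhang is zero and (1) is vacuous, while our $\beta$ remains positive.

**Lemma 1 (Error Probability).** *Let $E_l$ be the event that $\hat m_l$ is not an optimal stable matching. For every $l\ge1$,*

$$
P(E_l)\le 4N^2e^{\lambda/\ln\lambda}\,e^{-l}.
$$

*Proof.* Suppose $\|\hat\mu-\mu\|<\beta$. Since $2\beta\le\Delta$, the two profiles induce the same rankings, and hence the same stable matchings. So $\hat m_l\in\mathcal M$ and $\hat R(\hat m_l)\ge\hat R(m^*)$. By (3), $R(m^*)-R(\hat m_l)<2w\beta\le\delta$, so $\hat m_l$ is optimal.

Thus $E_l$ requires one of the $2N^2$ estimates to be off by at least $\beta$, and

$$
\begin{aligned}
P(E_l)&\le 4N^2\,(2^{n_l})^{-\beta^2/\ln 4}
&&[\text{union bound and (2)}]\\
&\le 4N^2\,(l!)^{-1/\ln\lambda}
&&[\,2^{n_l}\ge l!\text{ and }\lambda\ge4^{1/\beta^2}]\\
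&\le 4N^2\,e^{\lambda/\ln\lambda}\,e^{-l}.
&&[\,l!\ge\lambda^le^{-\lambda}]\qquad\square
\end{aligned}
$$

**Theorem 1.** *Almost surely, epoch ETC exploits an optimal stable matching in all but finitely many epochs. For every $T\ge1$, with $L=\log_2(T+1)$,*

$$
Reg(T)\le wB\Big(NL\lceil\log_2(L+1)\rceil+12N^2e^{\lambda/\ln\lambda}\Big).
\tag{4}
$$

*The last term in parentheses is at most $24B^2\,2^\lambda$. In particular,*

$$
Reg(T)=O\big(N^2\log T\log\log T+N2^{\lambda}\big).
$$

*Proof.* The first claim follows from Lemma 1 and the Borel–Cantelli lemma.

A round costs at most $wB$, and an exploitation round of epoch $l$ costs nothing outside $E_l$. Epoch $l$ is preceded by $2^l-2$ exploitation rounds, so it starts by time $T$ only if $l\le L$. Hence there are at most $NL\lceil\log_2(L+1)\rceil$ exploration rounds. By Lemma 1, the expected number of costly exploitation rounds is at most

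$$
\sum_{l\ge1}2^lP(E_l)\le 4N^2e^{\lambda/\ln\lambda}\sum_{l\ge1}(2/e)^l\le 12N^2e^{\lambda/\ln\lambda}.
$$

This proves (4).

Finally, a participant's $N$ utilities lie in $[0,B]$ and are at least $2\beta$ apart, so $N\beta\le2(N-1)\beta\le B$. Since $1/\beta^2\le\lambda$ and $\ln\lambda\ge2$, we get $N^2e^{\lambda/\ln\lambda}\le B^2\lambda e^{\lambda/2}\le 2B^2\,2^\lambda$. The last step is $e^y\ge ey$ at $y=(\ln2-\tfrac12)\lambda$. $\square$

**Remark 1.** Theorem 1 contains (1), because $\lambda$ is exactly $l_1$ for $c_1=1/\ln2$ and $l_0=e^2$. Nothing is lost in this choice of constants. The original proof needs $n_l\ge c_1l\log l$ for all large $l$, which forces $c_1\le1/\ln2$ since $n_l\le l\lceil\log_2(l+1)\rceil$. So $\lambda\le\max\{l_1,e^2\}$ for every choice that proof allows.

**Remark 2.** Subgaussian noise is sometimes defined by the tail bound $P(|X|>x)\le2e^{-x^2/2}$, as in a footnote of Hosseini and Zhang. Centered noise of this kind satisfies $\mathbb Ee^{sX}\le e^{\sigma^2s^2/2}$ for an absolute constant $\sigma$ (Vershynin, 2018, Proposition 2.5.2). Dividing all rewards by $\sigma$ leaves the algorithm's choices unchanged. So (1) also holds under that definition, with $c_1=1/(\sigma^2\ln2)$.

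## 4 Learning Maximin (Rawlsian) Stable Matching

### 4.1 Maximin Epoch ETC Algorithm

**Definition 4.1.** The Rawlsian welfare of a matching is $R(m)=\min_p\mu_{p,m(p)}$. A *maximin* stable matching maximizes it over $\mathcal M$.

The algorithm is that of Section 3.2 with this welfare, and $Reg^{MM}(T)$ denotes its regret. The Rawlsian welfare satisfies (3) with $w=1$.

### 4.2 Analysis

**Preference Gap.** Let $\Gamma_*$ be the smallest positive difference between any two of the $2N^2$ utilities.

**Theorem 2.** *Almost surely, maximin epoch ETC exploits a maximin stable matching in all but finitely many epochs. With $l_1=\max\{\exp(8\ln2/\Gamma_*^2),\,e^2\}$,*

$$
Reg^{MM}(T)=O\big(N\log T\log\log T+2^{l_1}\big).
$$

*Proof.* Lemma 1 and the proof of Theorem 1 use the welfare only through (3), so they apply with $w=1$. Every Rawlsian welfare value is an entry of $\mu$, so $\delta\ge\Gamma_*$. Also $\Delta\ge\Gamma_*$. Hence $\beta\ge\Gamma_*/2$ and $\lambda\le l_1$. $\square$

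Theorem 2 of Hosseini and Zhang has an additional $N^2\log T$ term and uses a gap $\Gamma$ in place of $\Gamma_*$. Their $\Gamma$ compares agents' utilities with agents' utilities, and arms' with arms'. However, the worst-off participant can be an agent in one matching and an arm in another, a case their Lemma 5 overlooks. The next example shows that their bound cannot hold with $\Gamma$ if its constants are independent of the market.

**Example 2.** Use the rankings of Example 1 and independent standard Gaussian noise. Fix a large $l$ and put $\varepsilon=n_l^{-1/2}$. Every first choice has utility $1$. Second choices have utility $\varepsilon$ for agents and $0$ for arms. Then $R(m^a)=0$, $R(m^b)=\varepsilon$ and $\Gamma=1-\varepsilon\ge1/2$.

Consider the event that, in epoch $l$,

- the four estimates of $1$ exceed $1/2$,
- the two estimates of $0$ lie in $(0,1/2)$, and
- the two estimates of $\varepsilon$ are negative.

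As $l\to\infty$, its probability tends to $\Phi(-1)^2/4>0$, where $\Phi$ is the standard normal distribution function. On this event all rankings are correct, but $\hat R(m^a)>0>\hat R(m^b)$. The algorithm therefore loses $\varepsilon$ in each of $2^l$ rounds.

No round has negative regret, since $m^a$ and $m^b$ are the only matchings. At the end of epoch $l$ we have $T=\Theta(2^l)$, and so

$$
Reg^{MM}(T)=\Omega\big(2^l/\sqrt{n_l}\big)=\Omega\big(T/\sqrt{\log T\log\log T}\big).
$$

The bound stated with $\Gamma$ would be $O(\log T\log\log T)$ uniformly over these markets.

## 5 Concluding Remarks

Both regret bounds follow from one error estimate that holds in every epoch. The argument applies to any welfare function satisfying (3), including weighted sums of utilities with nonnegative weights and the $k$-th smallest utility. The additive term in (4) is smaller than the original one, but it remains doubly exponential in $1/\beta^2$. We have not tried to reduce it by changing the exploration schedule.

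## References

- S. A. Alimov and O. A. Ilhan. An inequality associated with some entire functions. *J. Inequal. Pure Appl. Math.* 5(3), Article 67, 2004.
- A. Athanasopoulos, A.-M. George and C. Dimitrakakis. Probably correct optimal stable matching under two-sided uncertainty. *UAI*, 2026. arXiv:2607.04824.
- I. Bistritz, T. Z. Baharav, A. Leshem and N. Bambos. My fair bandit: Distributed learning of max-min fairness with multi-player bandits. *ICML*, 2020. arXiv:2002.09808.
- S. Das and E. Kamenica. Two-sided bandits and the dating market. *IJCAI*, 2005.
- D. Gale and L. S. Shapley. College admissions and the stability of marriage. *Amer. Math. Monthly* 69(1), 1962.
- D. Gusfield. Three fast algorithms for four problems in stable marriage. *SIAM J. Comput.* 16(1), 1987.
- H. Hosseini and D. Zhang. Bandit learning in matching markets: Utilitarian and Rawlsian perspectives. arXiv:2412.00301, 2024.
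- R. W. Irving, P. Leather and D. Gusfield. An efficient algorithm for the "optimal" stable marriage. *J. ACM* 34(3), 1987.
- F. Kong and S. Li. Player-optimal stable regret for bandit learning in matching markets. *SODA*, 2023.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- L. T. Liu, H. Mania and M. I. Jordan. Competing bandits in matching markets. *AISTATS*, 2020.
- T. Pagare and A. Ghosh. Explore-then-commit algorithms for decentralized two-sided matching markets. arXiv:2408.08690, 2024.
- S. Vakili, K. Liu and Q. Zhao. Deterministic sequencing of exploration and exploitation for multi-armed bandit problems. arXiv:1106.6104, 2011.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
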